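\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath}
\numberwithin{equation}{section}
\usepackage{babel}
\begin{document}
\title{A Short Proof That Quadratic Weights Give\\ the Smoothest Savitzky-Golay Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Savitzky-Golay filter is obtained from a least-squares polynomial fit to equally spaced measurements, and its coefficients depend on the weights given to the residuals. Oxby identified a quadratic weight function as optimal when smoothness is measured by the variance of the first difference of filtered white noise. This paper proves that result by counting the degree of one polynomial and expanding one square. No derivatives, eigenvalues, orthogonal polynomials or Lagrange multipliers are used. The proof covers every sample size, every fitting degree less than the sample size and every output position within the sample. It shows that the minimum is global, even among all linear filters on the same sample that reproduce the fitting polynomials at that position. The result belongs to the classical theory of moving averages, and the contribution here is the shorter proof.
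\end{abstract}

\section{Introduction}

The filter that Savitzky and Golay [1] described in 1964 replaces each of a series of equally spaced measurements by the value of a polynomial fitted to the measurements around it. Turton [2] found in 1992 that the Savitzky-Golay (S-G) filter suppresses high frequencies better when the residuals of the fit are given triangular weights. In 2021 Oxby [3] asked which weights make the filtered noise smoothest and identified them as a quadratic function of position. His argument builds a basis of eigenvectors, differentiates the filter with respect to each weight, and examines the Hessian matrix. Several of the eigenvalue properties it needs are stated without proof. It ends with a zero gradient and a positive semi-definite Hessian, which do not by themselves guarantee a minimum.

The result has an older history in the actuarial literature, where filters that minimize the variance of the $z$th difference of the noise are called minimum-$R_z$ formulas. The problem in [3] is the case $z=1$. Henderson [4] treated cubic fits with $z=3$ in 1916. Greville [5] obtained the general formulas from orthogonal polynomials, which are Hahn polynomials (see Diekema and Koornwinder [6], Section 4.6), and Shiu [7] derived them by matrix algebra and Lagrange multipliers. Luati and Proietti [8] reached the quadratic weights through conditions under which weighted and generalized least squares coincide, so that optimality follows from the Gauss-Markov theorem.

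The most elementary of these routes is the traditional derivation of Henderson's formula (see [4] and [9]). It takes a minimizer, obtains a difference equation for it from Lagrange multipliers, shows that the solution is a polynomial, factors out the zeros of that polynomial, and finally identifies the outcome with a weighted fit. This paper avoids those steps by feeding a single polynomial test signal, made from the proposed optimal filter, to every competing filter. All of them must return the same number, and that fact gives the inequality. The link between differencing and polynomial degree is the one behind Henderson's formula, used here only in its easy direction. The final expansion of a square is the familiar step in the proof of the Gauss-Markov theorem. Neither ingredient is claimed as new, and no result from the references is assumed.

Sections 2 and 3 give the definitions, mostly in the notation of [3], and Section 4 gives the statement and its proof. Sections 5 and 6 contain examples and variants that the proof does not need. Throughout, ``noise'' means a sequence of uncorrelated random variables with mean zero and a common variance $\sigma^2>0$.

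\section{The Weighted Savitzky-Golay Filter}

This section records the two properties of the S-G filter that will be used. A polynomial of degree less than $n$ is fitted to measurements $y_1,\dots,y_q$, where $1\le n\le q$. Shifting or rescaling the independent variable does not change the fitted values, so the measurements are placed at $1,\dots,q$. The filter output is the fitted value at a chosen position $j\in\{1,\dots,q\}$.

Let $X$ be the $q\times n$ matrix with elements $X_{i,k}=i^{k-1}$, let $W$ be a diagonal matrix of positive residual weights, and let $u$ be the $j$th unit vector. Weighted least squares gives the output $c^Ty$, where the vector of filter coefficients is:
\begin{equation}
c=WX\left(X^TWX\right)^{-1}X^Tu \label{eq:sg}
\end{equation}
The inverse exists because a nonzero polynomial of degree less than $n$ cannot vanish at $q$ points, so the columns of $X$ are independent.

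First, $c$ has the form $WXa$ for a vector $a$. In other words there is a polynomial $p$ of degree less than $n$ such that:
\begin{equation}
c_i=W_{i,i}\,p(i)\quad(\text{for } i=1,\dots,q) \label{eq:form}
\end{equation}
Second, multiplying Equation \ref{eq:sg} by $X^T$ gives $X^Tc=X^Tu$. In other words, whatever the weights are:
\begin{equation}
\sum_{i=1}^{q}c_i\,g(i)=g(j)\quad(\text{for every polynomial $g$ of degree less than $n$}) \label{eq:exact}
\end{equation}
Any real vector $c$ that satisfies Equation \ref{eq:exact} will be called an \emph{exact} filter, whether or not it comes from a least-squares fit.

\section{The Measure of Smoothness}

Coefficient vectors are always padded with zeros, so $c_0=c_{q+1}=0$. The \emph{steps} of a filter are the $q+1$ numbers:
\begin{equation}
b_i=c_{i-1}-c_i\quad(\text{for } i=1,\dots,q+1) \label{eq:steps}
\end{equation}
For any input $e_1,\dots,e_{q+1}$, collecting terms in the difference between two successive outputs gives:
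\begin{equation}
\sum_{i=1}^{q}c_i\left(e_{i+1}-e_i\right)=\sum_{i=1}^{q+1}b_i\,e_i \label{eq:diff}
\end{equation}
When the input is noise this difference has variance $\sigma^2b^Tb$, while the difference between two successive inputs has variance $2\sigma^2$. Their ratio is the smoothing parameter of [3]:
\begin{equation}
s(c)=\tfrac12\,b^Tb \label{eq:s}
\end{equation}
A smaller value of $s$ means a smoother output. Because $c_0=0$, the steps all vanish only if $c=0$. Hence $s(c)>0$ for every nonzero vector $c$.

\section{The Optimality of the Quadratic Weights}

Let $c^*$ be the S-G filter of Equation \ref{eq:sg} with the weights $W_{i,i}=w(i)$, where:
\begin{equation}
w(t)=\tfrac12\,t\,(q+1-t) \label{eq:w}
\end{equation}
The result to be proved is the following.

\medskip
\noindent\emph{For all $1\le n\le q$ and $1\le j\le q$, every exact filter $c$ satisfies:}
\begin{equation}
s(c)=s(c^*)+s(c-c^*) \label{eq:main}
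\end{equation}
\emph{Hence $c^*$ is the unique exact filter that minimizes $s$. In particular, the quadratic weights give the global minimum of $s$ over all positive residual weights.}
\medskip

By Equation \ref{eq:form}, $c^*_i=f(i)$ for $i=1,\dots,q$, where $f=wp$ is a polynomial of degree at most $n+1$. Since $w$ vanishes at $0$ and $q+1$, the same formula also gives the two padding zeros. Therefore all $q+1$ steps of $c^*$ lie on one polynomial: $b^*_i=h(i)$, where $h(t)=f(t-1)-f(t)$ has degree at most $n$.

Now let $c$ be any exact filter, with steps $b$, and take the input $e_i=h(i)$ in Equation \ref{eq:diff}. The polynomial $h(t+1)-h(t)$ has degree less than $n$, so Equation \ref{eq:exact} gives:
\begin{equation}
b^Tb^*=\sum_{i=1}^{q}c_i\left[h(i+1)-h(i)\right]=h(j+1)-h(j) \label{eq:key}
\end{equation}
The right-hand side is the same for every exact filter, and $c^*$ is one of them. Thus $b^Tb^*=b^{*T}b^*$, and expanding the square gives:
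\begin{equation}
\left(b-b^*\right)^T\left(b-b^*\right)=b^Tb-b^{*T}b^* \label{eq:square}
\end{equation}
Dividing by two gives Equation \ref{eq:main}, which completes the proof.

\medskip

The conditions studied in [3] are consequences. The parameter $s$ is a smooth function on the open set of positive weights, so at its minimum the gradient is zero and the Hessian is positive semi-definite. Nothing is gained by allowing negative weights or a non-diagonal matrix $W$, since Equation \ref{eq:sg} gives an exact filter whenever the inverse in it exists.

\section{The Minimum Value and Some Simple Cases}

Setting $c=c^*$ in Equation \ref{eq:key} shows that the minimum can be read from three adjacent coefficients:
\begin{equation}
s(c^*)=\tfrac12\left(2c^*_j-c^*_{j-1}-c^*_{j+1}\right) \label{eq:min}
\end{equation}

When the fitting polynomial is a constant ($n=1$), the coefficients are the weights divided by their sum, $q(q+1)(q+2)/12$. Since $2w(j)-w(j-1)-w(j+1)=1$, Equation \ref{eq:min} gives the value reported in [3]:
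\begin{equation}
s(c^*)=\frac{6}{q(q+1)(q+2)}
\end{equation}

For a quadratic fitted to five points and evaluated at the middle one ($q=5$, $n=3$, $j=3$), the filters with constant and quadratic weights are:
\begin{equation}
c=\tfrac{1}{35}\,(-3,12,17,12,-3)^T,\qquad c^*=\tfrac{1}{63}\,(-5,20,33,20,-5)^T
\end{equation}
Equation \ref{eq:min} gives $s(c^*)=13/63$, and Equation \ref{eq:main} reads $37/175=13/63+8/1575$.

The uniqueness in Section 4 concerns the filter and not the weights. For example, when $q=3$, $n=2$ and $j=2$, the weights $(3,2,1)$ give the same filter as the quadratic weights, namely $\tfrac{1}{10}(3,4,3)^T$.

\section{Two Variants of the Problem}

Section 6 of [3] uses a centred filter with $q=2m-1$ and $j=m$, and fits only the $n\le m$ even powers $1,(t-m)^2,\dots,(t-m)^{2n-2}$. These columns are independent because $(i-m)^2$ takes $m$ distinct values. For any positive weights, symmetric or not, Equations \ref{eq:form} and \ref{eq:exact} then hold with $p$ and $g$ in the span of these powers. Since $w(t)=\tfrac12\left[m^2-(t-m)^2\right]$, the polynomial $f=wp$ is even about $m$ and has degree at most $2n$. The only polynomial to which Section 4 applies Equation \ref{eq:exact} is:
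\begin{equation}
h(t+1)-h(t)=2f(t)-f(t-1)-f(t+1)
\end{equation}
It is even about $m$ and has degree at most $2n-2$, so it lies in the span. The same proof therefore shows that the quadratic weights are optimal for this filter too.

The argument also gives the classical minimum-$R_z$ result for every integer $z\ge1$, in the setting of Section 2. Extend $c$ by zeros in both directions, and let $b_1,\dots,b_{q+z}$ be the result of applying the differencing in Equation \ref{eq:steps} $z$ times. The quantity to be minimized is again $b^Tb$, and the weight function is:
\begin{equation}
w(t)=\prod_{k=0}^{z-1}(t+k)(q+1+k-t)
\end{equation}
This is positive on the sample and vanishes at the $z$ integers on each side of it, so $c^*_i=w(i)p(i)$ for $i=1-z,\dots,q+z$. Hence $b^*_i=h(i)$ for $i=1,\dots,q+z$, where $h$ is a polynomial of degree less than $n+z$. Write $\Delta h(t)=h(t+1)-h(t)$. Collecting terms $z$ times as in Equation \ref{eq:diff} gives, for every exact filter:
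\begin{equation}
b^Tb^*=\sum_{i=1}^{q}c_i\,\Delta^zh(i)=\Delta^zh(j)
\end{equation}
Equation \ref{eq:square} follows as before, so $b^Tb\ge b^{*T}b^*$. The choice $z=3$ gives Henderson's weights.

\section{Conclusion}

The quadratic weight function identified by Oxby [3] is optimal because it vanishes at the two points just outside the sample. The padding zeros then lie on the same polynomial as the filter coefficients, and the steps of the filter form a polynomial whose difference every competing filter must reproduce. Substituting those steps into the identity used to define the smoothing parameter proves that the minimum is global. The same substitution gives the value of the minimum and the exact amount by which any other S-G filter with the same sample size, degree and output position exceeds it.

\section*{References}

\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}
\item {[1]} Savitzky, A. and Golay, M.J.E. ``Smoothing and differentiation of data by simplified least squares procedures'' \emph{Anal. Chem.} 36 (1964) 1627-1639

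\item {[2]} Turton, B.C.H. ``A novel variant of the Savitzky-Golay filter for spectroscopic applications'' \emph{Meas. Sci. Technol.} 3 (1992) 858

\item {[3]} Oxby, P.W. ``An optimal weighting function for the Savitzky-Golay filter'' arXiv:2111.11667 (2021)

\item {[4]} Henderson, R. ``Note on graduation by adjusted average'' \emph{Trans. Actuar. Soc. Amer.} 17 (1916) 43-48

\item {[5]} Greville, T.N.E. ``Adjusted average graduation formulas of maximum smoothness'' \emph{Record Amer. Inst. Actuaries} 36 (1947)

\item {[6]} Diekema, E. and Koornwinder, T.H. ``Differentiation by integration using orthogonal polynomials, a survey'' \emph{J. Approx. Theory} 164 (2012) 637-667, arXiv:1102.5219

\item {[7]} Shiu, E.S.W. ``Minimum-$R_z$ moving-weighted-average formulas'' \emph{Trans. Soc. Actuaries} 36 (1984)

\item {[8]} Luati, A. and Proietti, T. ``On the equivalence of the weighted least squares and the generalised least squares estimators, with applications to kernel smoothing'' \emph{Ann. Inst. Statist. Math.} 63 (2011) 851-871

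\item {[9]} Kenny, P.B. and Durbin, J. ``Local trend estimation and seasonal adjustment of economic and social time series'' \emph{J. Roy. Statist. Soc. A} 145 (1982) 1-41
\end{list}

\end{document}
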